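# Normalized Maximum Penalized Likelihoods on the Circle and a Bessel Process of Dimension 2 + √17/3

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A maximum penalized likelihood method assigns to each sample a density and also a number, the maximum itself. The integral $S_N$ of this number over all samples of size $N$ measures the minimax regret of the method, and division by $S_N$ turns the maximum into a probability law for samples. We ask how large $S_N$ is and to which prior this law corresponds.

For densities on the circle and both penalties of Good and Gaskins, with fixed weights, we determine $S_N$ up to a factor $1+o(1)$ and identify the limiting prior. For the second penalty the formal extension of Rissanen's parametric formula is correct. For the first penalty, Fisher information, it is false. Under the limiting prior the root density is a scaled Bessel loop, conditioned to have norm one, whose dimension is $2+\sqrt{17}/3$ instead of the expected $3$.

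We also show that the densities on the circle with Fisher information at most $I_0$ have minimax regret asymptotic to $\frac34(2NI_0)^{1/3}$. The starting point is a finite-sample determinant bound for root densities in any separable reproducing kernel space of finite trace.

## 1. Introduction

Let $x=(x_1,\dots,x_N)$ be a sample in a set $\Omega$, and let $\Phi$ be a quadratic penalty on a Hilbert space $H(\Omega)$ of real functions. The penalized likelihood of the density $u^2$ is

$$\hat L(u)=\prod_{i=1}^N u(x_i)^2\,e^{-\Phi(u)},\tag{1.1}$$

and the estimate comes from the problem

$$\text{maximize }\hat L(u)\quad\text{subject to}\quad u\in H(\Omega),\quad\int u^2=1,\quad u\ge0.\tag{1.2}$$

Write $I(f)=4\int((\sqrt f)')^2$ for Fisher information. The two penalties of Good and Gaskins [5] are

$$\Phi_1(u)=4\alpha\int u'^2=\alpha I(u^2)\quad(\alpha>0),\qquad \Phi_2(u)=\alpha\int u'^2+\beta\int u''^2\quad(\alpha\ge0,\ \beta>0).$$

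De Montricher, Tapia and Thompson [3] proved in 1975 that both estimators are well defined on the line. They also studied the *pseudo* problem, in which $u\ge0$ is required only at the sample points. It has the same solution for $\Phi_1$ and can have a different one for $\Phi_2$.

That paper and the later consistency theory [4], [9] concern the maximizer. We study the maximum value $M(x)$ of (1.2) and its integral

$$S_N=\int_{\Omega^N}M(x)\,dx .$$

Among probability densities $q$ on $\Omega^N$, the density $M/S_N$ minimizes the regret $\sup_x\log(M/q)$, and the minimum is $\log S_N$. This density is exchangeable. If its marginals converge as $N\to\infty$, the limit is a mixture of independent sampling laws, and we call the mixing measure the *limiting prior*. One expects it to be the Gaussian measure "$e^{-\Phi(u)}du$" restricted to positive functions of norm one. Is it?

On the line $S_N$ is infinite by translation invariance, so we work on the circle $\mathbb T=\mathbb R/\mathbb Z$. For $\Phi_2$ the answer is yes. For $\Phi_1$ it is no: the limiting prior for $f=u^2$ carries the additional factor

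$$\exp\Big(-\frac1{72\alpha}\int\frac1f\Big).$$

Moreover, for fixed $\alpha$,

$$S_N\sim\frac{e^{\sqrt{N/(8\alpha)}}}{\sqrt{8\alpha N}}\;e^{-1/(64\alpha)}\sum_{j\ge0}\nu_j\,e^{-\nu_j^2/(16\alpha)},\qquad \nu_j=2j+1+\frac{\sqrt{17}}6 .\tag{1.3}$$

Shtarkov [15] introduced the normalized maximum likelihood in 1987. In 1996 Rissanen [14] evaluated its normalizer up to a factor $1+o(1)$ for regular parametric families; see [6] for the version with a penalty. For nonparametric classes, Opper and Haussler [11] in 1999, Cesa-Bianchi and Lugosi [1] in 2001, and Jia, Polyanskiy and Rakhlin [7] in 2025 gave entropy bounds. These determine at best the order of the logarithm of the normalizer. Mourtada [10] obtained exact expressions in 2023 for Gaussian shift models. We know of no earlier asymptotic equivalent for a nonparametric family of smooth densities.

We borrow three ideas. Xie and Barron [16] compare the maximum likelihood with a mixture modified near the boundary. Kakade and Ng [8] bound a mixture from below with a Gaussian trial measure. Their argument needs a log likelihood with bounded second derivative, which $\log u^2$ lacks; Lemma 2.1 overcomes this. Eggermont and LaRiccia [4] compare the first estimator with an exponential kernel estimator.

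Section 2 proves the determinant bound and reduces the problem to the limit of a bounded ratio. Section 3 computes this limit for the first penalty and derives the regret of a Fisher information ball. Section 4 treats the second penalty.

## 2. Normalized Maximum Penalized Likelihoods

**Lemma 2.1.** If $Y$ is standard normal and $u,\sigma$ are real, then $E\log((u+\sigma Y)^2+\sigma^2)\ge\log u^2$.

*Proof.* Let $Y'$ be an independent copy of $Y$. Since $\log|z|^2$ is subharmonic and $Y+iY'$ is rotation invariant,
$$\log u^2\le E\log\big((u+\sigma Y)^2+\sigma^2Y'^2\big).$$
Now apply Jensen's inequality in $Y'$. ∎

**Proposition 2.2.** Let $H(\Omega)$ be a separable reproducing kernel space of measurable functions whose kernel satisfies $0<\int K(t,t)\,dt<\infty$. Let $\Phi(u)=\|u\|^2$, and let $\lambda_j$ be the eigenvalues of the form $\int u^2$ on $H(\Omega)$. Then for each $N$ there is a mixture $q$ of independent sampling densities such that
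$$\hat L(u)\le q(x)\prod_j(1+2N\lambda_j)^{1/2}$$
for all $x$ and all $u$ with $\int u^2=1$. In particular $S_N\le\prod_j(1+2N\lambda_j)^{1/2}$.

*Proof.* Let $(e_j)$ be an orthonormal eigenbasis of $H(\Omega)$. Put $s_j=\frac12(1+2N\lambda_j)^{-1}$ and $\sigma^2(t)=\sum s_je_j(t)^2$. Let $g=\sum\theta_je_j$ with independent $\theta_j\sim\mathcal N(0,\frac12)$, and set
$$p=\frac{g^2+\sigma^2}{\int(g^2+\sigma^2)},\qquad q(x)=E\prod_i p(x_i).$$

Given $u=\sum u_je_j$, consider the trial law with independent $\theta_j\sim\mathcal N(u_j,s_j)$. Its relative entropy with respect to the original law is
$$\|u\|^2+\tfrac12\sum_j\log(1+2N\lambda_j)-2N\int\sigma^2 .$$
Under the trial law, Lemma 2.1 and Jensen's inequality give
$$E\log p(t)\ge\log u(t)^2-\log\Big(1+2\int\sigma^2\Big)\ge\log u(t)^2-2\int\sigma^2 .$$
Finally, $\log q(x)$ is at least the trial mean of $\sum\log p(x_i)$ minus the relative entropy. The terms $2N\int\sigma^2$ cancel. ∎

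We now sharpen this construction on $\mathbb T$. Let $\Phi=\Phi_s$ act on $H^s(\mathbb T)$, where $s=1$ or $2$. The weights are fixed, except that for $s=1$ we also allow

$$\alpha\to\infty,\qquad\alpha\le\sqrt N.\tag{2.1}$$

In this section $M$ may be the value of either the true or the pseudo problem. Both have maximizers by weak compactness, since $\|u\|_\infty\le1+C\sqrt{\Phi(u)}$ on the constraint set.

Write $\Phi(u)=\sum_{j\in\mathbb Z}a_j|\hat u_j|^2$, and define a kernel $k$ and two constants by
$$\hat k_j=\frac{2N}{2N+a_j},\qquad \sigma^2=\frac{k(0)}{4N},\qquad D_N=\prod_{j\ge1}\Big(1+\frac{2N}{a_j}\Big).$$
Let $m=\sqrt{N/(2\alpha)}$ if $s=1$ and $m=N^{1/4}$ if $s=2$. Put
$$b=N^{0.01}\sqrt{m/N}.$$
For large $N$, partial fractions show that $k$ is the periodization of a combination of functions $e^{-\mu|t|}$, with $|\mu|\asymp\operatorname{Re}\mu\asymp m$ and coefficients $O(m)$. Hence $\sigma^2\asymp m/N$ and

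$$|k^{(l)}(t)|\le Cm^{l+1}e^{-c_0m|t|},\qquad 0<|t|\le\tfrac12,\quad l\le s+1.\tag{2.2}$$

Let $B$ be the centered stationary Gaussian process with $\int B=0$ and $E|\hat B_j|^2=1/(2a_j)$ for $j\ne0$. Let $\Pi$ be the infinite measure governing $g=c+B$ when $c$ has Lebesgue measure on $\mathbb R$. Put
$$R=\int g^2+\sigma^2,\qquad p=\frac{g^2+\sigma^2}{R},\qquad Z(x)=\int\prod_i\big(g(x_i)^2+\sigma^2\big)e^{-NR}\,\Pi(dg).$$
Normalizing the measure in the last integral gives a posterior law $\Pi_x$, which is invariant under $g\mapsto-g$.

With $D=\sqrt{2N/\pi}\,D_N$, the measure $Q(d\xi)=De^{-2N\int\xi^2}\Pi(d\xi)$ is the centered Gaussian law with covariance $k(y-z)/(4N)$. Dudley's bound and (2.2) give $E_Q\|\xi\|_\infty=O(\sigma\sqrt{\log N})$, so $Q(\|\xi\|_\infty\le b)\to1$.

For $u\in H^s$ not vanishing on the sample, define
$$F(u)=\sum_i\log u(x_i)^2-N\int u^2-\Phi(u),$$
$$\Delta_u(\xi)=\sum_i\log\frac{(u+\xi)^2+\sigma^2}{u^2}(x_i)-2N\int u\xi-2\Phi(u,\xi)+N\int(\xi^2-\sigma^2).$$
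Here $\Phi(u,\xi)$ is the bilinear form of $\Phi$, read as a Wiener integral. The Cameron–Martin formula gives, for every measurable set $A$,

$$\Pi_x(A)=\frac{e^{F(u)}}{DZ(x)}\,E_Q\big[e^{\Delta_u(\xi)};\,u+\xi\in A\big].\tag{2.3}$$

By Lemma 2.1, $E_Q\Delta_u\ge0$.

Let $\mathbf P$ be the probability law of $(g,x)$ proportional to $Z(x)\Pi_x(dg)\,dx$ on $\{c>0\}$. Given $g$, the $x_i$ are independent with density $p$. For sets $A_x$ depending on the sample, symmetry gives

$$\mathbf P(g\in A_x\cup-A_x\mid x)=\Pi_x(A_x\cup-A_x).\tag{2.4}$$

From now on, $O$, $o$ and limits of random quantities are meant in $\mathbf P$-probability.

On $\{\|B\|_2<1\}$ put
$$g_*=(1-\|B\|_2^2)^{1/2}+B,\qquad h=(1-\|B\|_2^2)^{-1/2},$$
and put $h=0$ elsewhere. Define $\Lambda(A)=E[h;\,g_*\in A]$. Since $h$ is the area element of the unit sphere, $\Lambda$ is the precise form of "$e^{-\Phi}$ times Jeffreys' prior". For root densities that are trigonometric polynomials of a fixed degree, Rissanen's formula takes the form

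$$S_N\sim D_N\,\Lambda(g>0),\tag{2.5}$$

with $D_N$ and $B$ truncated at that degree. We shall decide whether (2.5) holds without truncation.

**Lemma 2.3.** We have $\int Z\sim\sqrt{2\pi/N}\,e^{-N}Eh$. Under $\mathbf P$, the law of $g_*$ is within $o(1)$ of $\Lambda/Eh$ in total variation, $R=1+O(N^{-1/2})$, and $\|g-g_*\|_\infty\to0$. Events whose probability tends to zero under the Gaussian law of $B$ also have $\mathbf P$-probability tending to zero.

*Proof.* Change variables from $c$ to $R=c^2+\|B\|_2^2+\sigma^2$. As reference law, take $B$ Gaussian and $R$ independent with density proportional to $R^Ne^{-NR}$. Relative to this law, $\mathbf P$ has density $h_N/Eh_N$, where
$$h_N=(R-\sigma^2-\|B\|_2^2)^{-1/2}$$
if the bracket is positive and $h_N=0$ otherwise. Also $\int Z=N!\,N^{-N-1}Eh_N$.

The variable $\|B\|_2^2$ is a sum of independent exponentials with rates $a_j\ge j^2a_1$. Its density at $t$ is therefore at most
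$$a_1e^{-a_1t}\prod_{j\ge2}(1-j^{-2})^{-1}=2a_1e^{-a_1t}\le1/t.$$
It follows that

$$E\big[(t-\|B\|_2^2)^{-3/4};\ \|B\|_2^2<t\big]\le Ct^{-3/4}.\tag{2.6}$$

Thus $h_N$ and $h$ are bounded in $L^{3/2}$. Since $h_N-h\to0$ in reference probability, $E|h_N-h|\to0$. All the assertions follow from this, Hölder's inequality and Stirling's formula. ∎

Let $\eta=\sum_i\delta_{x_i}$, and let $f_0=k*\eta/N$ be the kernel estimate.

**Lemma 2.4.** Let $\psi$ depend on $g$ but not on $x$, with $\|\psi\|_\infty=O(1)$, and let $\phi$ be $g$ or $p$. Then
$$\|k^{(l)}*(\psi(\eta/N-p))\|_\infty=o(m^lb)\qquad(l\le s),$$
$$\|k^{(l)}*\phi-\phi^{(l)}\|_\infty=o(m^lb)\quad(l<s),\qquad\|k^{(s)}*\phi\|_\infty=o(m^sb).$$
In particular $\|f_0-g^2\|_\infty=o(b)$.

*Proof.* Given $g$, the first expression at a point is an average of $N$ independent centered terms of size $O(m^{l+1})$ and variance $O(m^{2l+1})$. By Bernstein's inequality it exceeds $\varepsilon m^lb$ with probability at most $2\exp(-c_1\varepsilon^2N^{0.02})$, where $c_1>0$ depends on bounds for $p$ and $\psi$. This controls a grid of mesh $N^{-3}$. With probability tending to one, no two sample points are within $N^{-3}$ of each other. Then (2.2) bounds the oscillation between grid points by $O(m^{l+1}/N)$, even when $k^{(l)}$ jumps at zero.

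The process $B^{(s-1)}$, and hence $\phi^{(s-1)}$, is Hölder continuous of exponent $0.49$ with constant $O(m^s/\sqrt N)$. Since $k$ is even and has integral one, Taylor's formula bounds the remaining expressions by $O(m^{l+0.51}/\sqrt N)=o(m^lb)$. ∎

Define
$$r(x)=\frac{2e^{-N}M(x)}{DZ(x)},\qquad G_\delta=\{x:\min f_0\ge\delta^2\}\quad(0<\delta<1).$$
On $G_\delta$ we have $g,g_*\ge\delta/2$ outside an event of vanishing probability, because both functions have positive integral.

**Proposition 2.5.** We have $\sup_xr(x)\le1+o(1)$ and
$$\lim_{\delta\to0}\limsup_{N\to\infty}\mathbf E[r;\,G_\delta^c]=0.$$

*Proof.* Let $v$ attain $M(x)$, and let $Q_v$ be the law of $v+\xi$. By (2.3) and $E_Q\Delta_v\ge0$, the relative entropy of $Q_v$ with respect to $\Pi_x$ is at most $\log(2/r)$. Passing to the partition $\{A,A^c\}$ gives

$$Q_v(A)\log\frac1{\Pi_x(A)}-\mathcal H(Q_v(A))\le\log\frac2r,\tag{2.7}$$

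where $\mathcal H\le\log2$ is the binary entropy. For $A=\{g:\int gv>0\}$ we have $\Pi_x(A)=\frac12$ and, by Chebyshev's inequality, $Q_v(A)\ge1-1/(4N)$. This proves the first assertion.

Under (2.1), $g_*\to1$ uniformly and $\mathbf P(G_\delta)\to1$. So suppose the weights are fixed, and take $A_x=\{g:\min_ig(x_i)\ge-\delta\}$. Since $v(x_i)\ge0$, we have $Q_v(A_x)\ge\frac12$ for large $N$, and (2.7) gives $r\le4\,\Pi_x(A_x)^{1/2}$. By (2.4),
$$\mathbf E[r;G_\delta^c]^2\le16\,\mathbf P(G_\delta^c,\ g\in A_x\cup-A_x).$$

The sample meets any given open set on which $g_*\neq0$ with probability tending to one. Up to probability $o(1)$, the last event therefore implies that $\min|g_*|\le2\delta$ and that either $g_*\ge-2\delta$ everywhere or $g_*\le2\delta$ everywhere. As $\delta\downarrow0$ these conditions decrease to $\min g_*=0$, which means $\|B\|_2^2+(\min B)^2=1$. The left side is strictly convex in each real Fourier coordinate of $B$, so this event is null. ∎

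**Theorem 2.6.** Let $0\le\kappa\le1$ be a measurable functional which vanishes unless $g>0$, with $\int\kappa\,d\Lambda$ bounded away from zero. Suppose that $r-\kappa(g_*)\to0$ on every $G_\delta$. Then
$$S_N\sim D_N\int\kappa\,d\Lambda .$$
If the weights and $\kappa$ are fixed, then for each $n$ the marginal of $(x_1,\dots,x_n)$ under $M/S_N$ converges in total variation to
$$\int\prod_{i\le n}g(x_i)^2\,\kappa(g)\,\Lambda(dg)\Big/\int\kappa\,d\Lambda .$$

*Proof.* Proposition 2.5 and the hypothesis give $\mathbf E|r-\kappa(g_*)|\to0$. Here we use that $\mathbf E[\kappa;G_\delta^c]\le\mathbf P(0<\min g_*\le2\delta)+o(1)$. By Lemma 2.3, for every bounded $\phi$,
$$\int\phi M\,dx=\tfrac12e^ND\Big(\int Z\Big)\mathbf E[\phi r]=(1+o(1))\,D_N\,Eh\;\mathbf E[\phi r].$$
Take first $\phi=1$. Then let $\phi$ depend on $x_1,\dots,x_n$, and use $\|p-g_*^2\|_\infty\to0$. ∎

## 3. The Limiting Prior of the First Estimator of Good and Gaskins

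Let $s=1$ and $a=4\alpha=2N/m^2$. Then
$$k(t)=\frac m2\,\frac{\cosh m(\frac12-|t|)}{\sinh(m/2)},\qquad k-\frac{k''}{m^2}=\delta_0,\qquad|k'|\le mk,\qquad D_N=\frac{\sinh(m/2)}{m/2}.$$
Since $m=O(\sqrt N)$, the quantities $Nb^5$, $mb^4$ and $b^2/\sqrt{m/N}$ tend to zero. Through Proposition 3.5 we work on a fixed $G_\delta$ and ignore events of vanishing probability. We write $J=\int g_*^{-2}$.

**Lemma 3.1.** For fixed real $t$ and $\psi=g^{-2}$ or $g^{-4}$,
$$\frac N{m^3}\int\psi(y)f_0'(y)f_0'(y+t/m)\,dy=\tfrac12e^{-|t|}\int\psi g^2+o(1).$$

*Proof.* Write $f_0'=U_1+U_2$, where $U_1=k'*p$ and $U_2=k'*(\eta/N-p)$. It suffices to treat each quadratic form below with a nonrandom continuous weight. Indeed, the random weights are tight in $C(\mathbb T)$, and each form is bounded by the supremum of its weight times the form with weight one and $t=0$.

Since $\int k'=0$, the Hölder bound on $B$ gives
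$$U_1=2gX/R+O(mb^2),\qquad X=k'*B.$$
Under the Gaussian law, $X$ is stationary with covariance $\frac{m^2}{4N}(k*k-1)$. By Wick's formula, a weighted integral of $X(y)X(y+t/m)$ has variance $O(m^5/N^2)=o(m^6/N^2)$. Thus $U_1$ contributes
$$\frac{m^2}N\,(k*k)(t/m)\int\psi g^2+o(m^3/N).$$

Given $g$, the function $U_2$ is an average of $N$ independent centered elements of $L^2$. Their squared norms are $O(m^3)$, and their covariance operator has norm at most $\|p\|_\infty\|k'\|_1^2=O(m^2)$. A bounded quadratic form in $U_2$ therefore has variance $O(m^6/N^3+m^5/N^2)$. The cross terms with $U_1$ have mean zero and variance $O(m^2\|U_1\|_2^2/N)=O(m^5/N^2)$. Finally,
$$\int k'(z)k'(z+y)\,dz=m^2(k-k*k)(y),$$
so $U_2$ contributes
$$\frac{m^2}N\,(k-k*k)(t/m)\int\psi g^2+o(m^3/N).$$
Add the contributions and use $k(t/m)\sim\frac m2e^{-|t|}$. ∎

**Proposition 3.2.** There is a positive Lipschitz function $u$, determined by $x$, with

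$$Nu-au''=\eta/u\tag{3.1}$$

and $\|u-g\|_\infty=o(b)$. If $w=\log u$, then $\|w'\|_\infty=O(mb)$ and

$$\frac{\Phi(u)}m\to\frac14,\qquad\frac N{m^3}\int w'(y)w'(y+t/m)\,dy=\frac J8e^{-|t|}+o(1).\tag{3.2}$$

*Proof.* As in [4], multiply (3.1) by $u$. For $f=u^2$ the equation becomes
$$f=f_0-k*\frac{f'^2}{2m^2f}.$$
Put $\|\phi\|_*=\|\phi\|_\infty+\|\phi'\|_\infty/m$, so that $\|k*\phi\|_*\le2\|\phi\|_\infty$. We have $f_0\ge\delta^2$ and, by Lemma 2.4, $\|f_0'\|_\infty\le mb$. On the ball $\|f-f_0\|_*\le b$, the right side of the equation is therefore within $O(b^2)$ of $f_0$ and has Lipschitz constant $O(b)$.

The contraction principle gives a solution with $\|f-f_0\|_*=O(b^2)$. Consequently $\|u-g\|_\infty=o(b)$ and $w'=f_0'/(2g^2)+O(mb^2)$ uniformly. Since $\Phi(u)=a\int u^2w'^2$, Lemma 3.1 gives (3.2). ∎

The function $u$ does not have norm one. The cost of restoring that constraint survives in the limit.

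**Proposition 3.3.** If $v$ attains $M(x)$, then
$$F(u)-F(v)=\frac1{16a}+o(1),\qquad\frac{\Phi(v)}m\to\frac14 .$$

*Proof.* Use the Hilbert norm $\|\phi\|_N^2=N\int\phi^2+\Phi(\phi)$. Equation (3.1) says that $\langle u,\phi\rangle_N=\sum\phi(x_i)/u(x_i)$. Hence $\|u\|_N^2=N$ and $\int u^2=1-\theta$, where $\theta=\Phi(u)/N\sim m/(4N)$.

Write $v=tu+z$ with $\langle u,z\rangle_N=0$. Then $t$ is the average of the positive numbers $v(x_i)/u(x_i)$. The inequality of arithmetic and geometric means gives

$$F(u)-F(v)\ge N(t^2-1-\log t^2)+\|z\|_N^2 .\tag{3.3}$$

On the other hand, the admissible function $u/\|u\|_2$ shows that
$$F(u)-F(v)\le\tfrac12N\theta^2+o(1)=\frac1{16a}+o(1).$$
Thus $\|z\|_N=O(1)$, and $N|\int uz|=|\Phi(u,z)|=O(\sqrt m)$. The constraint $\int v^2=1$ now gives $t^2(1-\theta)=1+O(\sqrt m/N)$, so $t^2-1\sim\theta$. Then (3.3) matches the upper bound. Finally, $\Phi(v)^{1/2}=t\,\Phi(u)^{1/2}+O(1)$. ∎

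We next evaluate the expectation in (2.3). The tool is an exponential form of the second order Poincaré inequality of Chatterjee [2].

**Lemma 3.4.** Let $X$ be a $C^2$ function of a standard Gaussian vector, with $E|\nabla X|^2\le K$ and $\|\nabla^2X\|_{\rm op}\le\varepsilon$ everywhere. If $\varepsilon$ is below an absolute constant, then
$$Ee^{2(X-EX)}\le C_K,\qquad\big|Ee^{X-EX}-e^{\operatorname{Var}X/2}\big|\le C_K\varepsilon ,$$
with $C_K$ independent of the dimension.

*Proof.* Assume $EX=0$. The Maurey–Pisier inequality [12] states that $Ee^{tX}\le E\exp(\pi^2t^2|\nabla X|^2/8)$. Since $|\nabla X|$ is $\varepsilon$-Lipschitz, Gaussian concentration bounds the right side for $0\le t\le2$.

Let $P_\tau$ be the Ornstein–Uhlenbeck semigroup. Put $Y=\int_0^\infty e^{-\tau}P_\tau\nabla X\,d\tau$ and $\Gamma=\langle\nabla X,Y\rangle$. Gaussian integration by parts gives
$$E[Xe^{tX}]=tE[\Gamma e^{tX}],\qquad E\Gamma=\operatorname{Var}X.$$
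We have $|\nabla\Gamma|\le\varepsilon(|Y|+|\nabla X|)$, so the Poincaré inequality gives $\operatorname{Var}\Gamma\le4K\varepsilon^2$. Therefore
$$\frac d{dt}Ee^{tX}=t\operatorname{Var}X\;Ee^{tX}+O_K(\varepsilon)\qquad(0\le t\le1).$$
Integration completes the proof. ∎

By truncating the Fourier series of $\xi$ and passing to the limit, we may apply the lemma under $Q$. Derivatives are then measured in the norm $\|\phi\|_Q^2=4N\int\phi^2+2a\int\phi'^2$.

**Proposition 3.5.** We have
$$E_Q\big[e^{\Delta_u};\ \|\xi\|_\infty\le b\big]=e^{J/(18a)}+o(1).$$

*Proof.* Put $V=\eta/u^2$. By (3.1), $V=N\,dy+W$, where $W=-a(w''+w'^2)$. Integration by parts gives

$$\Big|\int\phi\,dW\Big|\le O(Nb)\int\big(|\phi|+|\phi'|/m\big).\tag{3.4}$$

Equation (3.1) also gives
$$\Delta_u=2\operatorname{Re}\sum_i\big(\log(1+z_i)-z_i\big)+N\int(\xi^2-\sigma^2),\qquad z_i=\frac{\xi(x_i)+\sqrt{-1}\,\sigma}{u(x_i)}.$$
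Let
$$H_2=\xi^2-\sigma^2,\qquad H_3=\xi^3-3\sigma^2\xi,\qquad H_4=\xi^4-6\sigma^2\xi^2+3\sigma^4$$
be the Hermite polynomials. The real parts of $(\xi+\sqrt{-1}\,\sigma)^j$ for $j=2,3,4$ are $H_2$, $H_3$ and $H_4-2\sigma^4$. Hence, on $\{\|\xi\|_\infty\le b\}$,
$$\Delta_u=T_0+T_2+T_3+T_4+O(Nb^5),$$
where
$$T_0=\sigma^4\int\frac{dV}{u^2},\qquad T_2=-\int H_2\,dW,\qquad T_3=\frac23\int H_3\frac{dV}u,\qquad T_4=-\frac12\int H_4\frac{dV}{u^2}.$$
Under $Q$ the last three terms are centered and uncorrelated, and
$$E_QH_j(y)H_j(z)=j!\,\Big(\frac{k(y-z)}{4N}\Big)^j.$$

By (3.4), $\int\phi\,dV=(1+O(b))N\int\phi$ whenever $\phi>0$ and $|\phi'|\le Cm\phi$. This applies to products of powers of $k(y-\cdot)$ and $u$. Since $k(0)\sim m/2$ and $\int k^3\sim m^2/12$, we obtain
$$T_0=\frac{m^2J}{64N}+o(1)=\frac J{32a}+o(1),$$
$$\operatorname{Var}T_3=\frac83\cdot\frac1{64N}\cdot\frac{m^2J}{12}+o(1)=\frac J{144a}+o(1),$$
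$$\operatorname{Var}T_4=O(m^3/N^2)=o(1).$$

Next, $\operatorname{Var}T_2=(8N^2)^{-1}\iint k(y-z)^2\,dW\,dW$. This is a squared seminorm of $W$. Its value at $aw'^2$ is $O(mb^4)=o(1)$, so it suffices to evaluate it at $aw''$. Two integrations by parts pair the autocorrelation of $w'$ with the measure
$$-(k^2)''=2m^2k(0)\delta_0-2k'^2-2m^2k^2 .$$
After the substitution $y-z=t/m$ and division by $m^3$, this measure tends to $\delta_0-e^{-2|t|}dt$, and its absolutely continuous part is dominated by $Ce^{-2|t|}$. The autocorrelation is bounded by its value at zero. Hence (3.2) and dominated convergence give
$$\operatorname{Var}T_2=\frac{a^2}{8N^2}\cdot\frac{m^6J}{8N}\Big(1-\int_{\mathbb R}e^{-3|t|}dt\Big)+o(1)=\frac J{24a}+o(1).$$

It remains to exponentiate. The sum $T_3+T_4$ has the form $\sum\chi_i(\xi(x_i))$ with polynomials $\chi_i$. Keep each $\chi_i$ on $[-b,b]$, and extend it to a $C^2$ function with constant second derivative on each side of that interval. Let $X$ be $T_2$ plus the modified sum.

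Since $Q(|\xi(x_i)|>b)\le2\exp(-c_1N^{0.02})$, the modification and its gradient tend to zero in $L^2(Q)$. In particular,
$$E_Q|\nabla X|^2=\sum_{j=2}^4j\operatorname{Var}T_j+o(1)=O(1).$$
The modified functions satisfy $|\chi_i''|\le O(b)/u(x_i)^2$. By (3.4), the Hessian of $X$ in a direction $\phi$ is therefore bounded by
$$2\Big|\int\phi^2dW\Big|+O(b)\int\phi^2dV=O(b)\|\phi\|_Q^2 .$$

Lemma 3.4 now applies. Its first bound shows that the event $\|\xi\|_\infty>b$ contributes $o(1)$ to $E_Qe^X$. Its second bound gives the result, since
$$\frac1{32}+\frac12\Big(\frac1{24}+\frac1{144}\Big)=\frac1{18}.\qquad∎$$

**Theorem 3.6.** Consider the first penalty on $\mathbb T$. Formula (1.3) holds if $\alpha>0$ is fixed, and also under (2.1). For fixed $\alpha$, all finite marginals of $M/S_N$ converge in total variation, and the limiting prior for the root density is proportional to

$$\exp\Big(-\frac1{72\alpha}\int g^{-2}\Big)\,\mathbf 1_{\{g>0\}}\,\Lambda(dg).\tag{3.5}$$

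Under this prior, $\sqrt{8\alpha}\,g$ is a Bessel loop of duration one and dimension $2+\sqrt{17}/3$, conditioned on $\int g^2=1$.

*Proof.* On $G_\delta$ let $A_x=\{g:\|g-u\|_\infty\le b\}$. This set is disjoint from $-A_x$, so (2.4) and Proposition 3.2 give $\Pi_x(A_x)\to\frac12$. By (2.3) and Propositions 3.3 and 3.5,
$$r=\exp\Big(-\frac1{16a}-\frac J{18a}\Big)+o(1)\qquad\text{on }G_\delta .$$
Theorem 2.6 gives (3.5) and

$$S_N\sim D_N\,e^{-1/(16a)}\,\Theta(1).\tag{3.6}$$

Here $g_\tau=(\tau-\|B\|_2^2)^{1/2}+B$ and
$$\Theta(\tau)=E\Big[(\tau-\|B\|_2^2)^{-1/2}\exp\Big(-\frac1{18a}\int g_\tau^{-2}\Big);\ \|B\|_2^2<\tau,\ g_\tau>0\Big].$$
The function $\Theta$ is continuous on $(0,\infty)$. Indeed, (2.6) gives uniform integrability, and the event $\min g_\tau=0$ is null as in Proposition 2.5.

The process $\sqrt{2a}\,B$ is a Brownian bridge minus its mean. Thus $\sqrt{a/\pi}\,\Pi$ is the measure on loops of duration one for the generator $\frac1{4a}\frac{d^2}{dy^2}$. With $\nu=\sqrt{17}/6$ we have
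$$\frac1{18a}=\frac{\nu^2-\frac14}{4a}.$$
Weighting positive standard Brownian loops $Y$ by $\exp\big(-\frac12(\nu^2-\frac14)\int Y^{-2}\big)$ produces the loops of the Bessel process of dimension $2+2\nu$ [13, Chapter XI]. Taking $Y=\sqrt{2a}\,g$ identifies (3.5).

To compute $\Theta$, consider for $\lambda>0$ the Friedrichs operator
$$-\frac1{4a}\frac{d^2}{dy^2}+\frac{\nu^2-\frac14}{4ay^2}+\lambda y^2\qquad\text{on }(0,\infty).$$
This is the radial harmonic oscillator, with eigenvalues $\nu_j\sqrt{\lambda/a}$, where $\nu_j=2j+1+\nu$. The Feynman–Kac formula for the trace of its heat semigroup gives
$$\frac12\int_0^\infty e^{-\lambda\tau}\Theta(\tau)\,d\tau=\sqrt{\frac\pi a}\,\sum_{j\ge0}e^{-\nu_j\sqrt{\lambda/a}} .$$
The function $e^{-z\sqrt\lambda}$ is the Laplace transform of $\frac z{2\sqrt\pi}\tau^{-3/2}e^{-z^2/(4\tau)}$. Hence
$$\Theta(1)=\frac1a\sum_{j\ge0}\nu_je^{-\nu_j^2/(4a)}.$$
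Substitute this and $D_N\sim e^{m/2}/m$ in (3.6). ∎

*Remark.* Formula (2.5) corresponds to $\nu=\frac12$, that is, to dimension $3$, and it omits the factor $e^{-1/(16a)}$. For every fixed $\alpha$, the ratio of $S_N$ to the right side of (2.5) thus tends to a limit strictly between $0$ and $1$.

**Corollary 3.7.** Fix $I_0>0$, and let $\mathcal F$ be the class of densities on $\mathbb T$ with $I(f)\le I_0$. Its minimax regret satisfies
$$\log\int_{\mathbb T^N}\sup_{f\in\mathcal F}\prod_if(x_i)\,dx\ \sim\ \tfrac34\,(2NI_0)^{1/3}.$$

*Proof.* For $0<t\le1$ choose $\alpha$ so that $m=t(2NI_0)^{1/3}$. Then (2.1) holds, $\alpha I_0=m/(4t^3)$, and $\log S_N\sim m/2$. The integrand is at most $M(x)e^{\alpha I_0}$, and $t=1$ gives the upper bound.

Let $t<1$. The density $M/S_N$ is bounded by a constant times the density of $x$ under $\mathbf P$. By Proposition 3.3, a fraction $1-o(1)$ of $S_N$ therefore comes from samples whose maximizer has $\Phi(v)=(1+o(1))m/4<\alpha I_0$. For these samples $v^2\in\mathcal F$, and the integrand is at least $M(x)e^{\Phi(v)}$. The regret is thus at least $(\frac34-o(1))m$. Let $t\uparrow1$. ∎

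## 4. The Limiting Prior of the Second Estimator of Good and Gaskins

Now let $s=2$, with fixed $\alpha\ge0$ and $\beta>0$. Here $m=N^{1/4}$ and $b=N^{-0.365}$. In particular $Nb^3\to0$, so the higher order terms of Section 3 disappear.

**Proposition 4.1.** For both the true and the pseudo problem, $r\to1$ on every $G_\delta$.

*Proof.* By Proposition 2.5 only a lower bound is needed, and a trial function will supply it. On $G_\delta$ put
$$u_0=\sqrt{f_0},\qquad u=\tfrac12\,k*\Big(\frac\eta{Nu_0}+u_0\Big).$$
Both are determined by $x$. Lemma 2.4 gives $u_0-g=O(b)$ and $u_0'-g'=O(mb)$ uniformly. We may therefore write
$$2u=2k*g+k*\big(g^{-1}(\eta/N-p)\big)+k*\mu,\qquad|\mu|\le O(b)(\eta/N+dy).$$
By Bernstein's inequality, every arc of length $1/m$ contains $O(N/m)$ sample points. Lemma 2.4 and (2.2) now yield

$$\|u-g\|_\infty=O(b),\qquad\|u'-g'\|_\infty=O(mb),\qquad\|u''\|_\infty=O(m^2b).\tag{4.1}$$

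The definition of $k$ gives
$$\Phi(u,\xi)=\int\frac\xi{u_0}\,d\eta+N\int(u_0-2u)\xi .$$
Take $\xi=g-u$ and expand the logarithm in $\Delta_u$ to second order:
$$\Delta_u(\xi)=2\int\xi(u_0-u)\Big(\frac{d\eta}{uu_0}-N\,dy\Big)-\int(\xi^2-\sigma^2)\Big(\frac{d\eta}{u^2}-N\,dy\Big)+O(Nb^3).$$
Replacing both denominators by $p$ costs $O(Nb^3)$. Hence
$$\Delta_u(\xi)=\int\phi\,(d\eta-Np\,dy)+o(1),\qquad\phi=\frac{2\xi(u_0-u)-\xi^2+\sigma^2}p .$$

By (4.1), $\|\phi\|_\infty=O(b^2)$ and $\|\phi'\|_\infty=O(mb^2)$. Interpolation gives $\|\phi\|_{H^{3/4}}=O(m^{3/4}b^2)$. Given $g$, each Fourier coefficient of $\eta-Np$ has second moment at most $N$, so $\|\eta-Np\|_{H^{-3/4}}=O(\sqrt N)$. Since $\sqrt N\,m^{3/4}b^2\to0$, we conclude that $\Delta_u(g-u)\to0$.

For $\varepsilon>0$ let $A_x=\{g:\Delta_u(g-u)\le\varepsilon\}$. By (2.4) and symmetry, $\Pi_x(A_x)\ge\frac12-o(1)$. Then (2.3) gives
$$\frac{2e^{F(u)}}{DZ(x)}\ge e^{-\varepsilon}-o(1).$$

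Finally, put $t=\int u^2=1+O(b)$. The positive function $u/\sqrt t$ is admissible in both problems. Since $\Phi(u)=O(Nb^2)$ by (4.1),
$$F(u/\sqrt t)-F(u)=N(t-1-\log t)-(t^{-1}-1)\Phi(u)\ge-O(Nb^3).$$
Thus $r\ge e^{-\varepsilon}-o(1)$, and $\varepsilon$ is arbitrary. ∎

**Theorem 4.2.** Consider the second penalty on $\mathbb T$ with fixed $\alpha\ge0$ and $\beta>0$, and put $\gamma=\sqrt{\alpha/\beta}$. For both the true and the pseudo problem, (2.5) holds. Explicitly,
$$S_N\sim\Lambda(g>0)\,\frac{\gamma/2}{\sinh(\gamma/2)}\,\sqrt{\frac\beta{2N}}\;\exp\Big(\Big(\frac N{2\beta}\Big)^{1/4}\Big),$$
where the quotient involving $\gamma$ is read as $1$ if $\gamma=0$. In both problems all finite marginals of $M/S_N$ converge in total variation, and the limiting prior for the root density is $\Lambda$ conditioned on $g>0$.

*Proof.* Apply Theorem 2.6 with $\kappa=\mathbf 1_{\{g>0\}}$. To evaluate $D_N$, factor, for large $N$,
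$$\omega^4+\gamma^2\omega^2+2N/\beta=(\omega^2+\mu^2)(\omega^2+\bar\mu^2),\qquad\operatorname{Re}\mu>0.$$
Then $|\mu|^2=\sqrt{2N/\beta}$ and $\operatorname{Re}\mu=(N/(2\beta))^{1/4}+o(1)$. Euler's product for the hyperbolic sine gives
$$D_N=\Big|\frac{\sinh(\mu/2)}{\mu/2}\Big|^2\,\frac{\gamma/2}{\sinh(\gamma/2)},$$
and the formula follows. ∎
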